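# How Stable Is the Walk from 2-Norm SVM to 1-Norm SVM?

Claude

*Autonomous unpublished manuscript*

## Abstract

*The re-weighting algorithm approaches the 1-norm SVM through a short series of 2-norm SVM problems, each of which is stable. We ask how much of this stability the iterates keep. The answer is that every re-weighting takes a square root of it. Replacing one of $m$ training examples moves the $t$-th iterate by $\Theta(m^{-2^{1-t}})$ in the worst case. The same law governs sampling error and solver error. After $O(\log\log m)$ iterations, one example can decide whether the classifier fits the training set perfectly or fails on a constant fraction of it. The squared hinge loss behaves differently: it keeps the order $1/m$ at every fixed iteration. So does the hinge loss, if the geometric mean in the weight update is replaced by the arithmetic mean.*

## 1 Introduction

A linear support vector machine (SVM) is trained on labeled examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$. We write $z_i=y_ix_i$ and assume $\|z_i\|\le 1$. The 2-norm SVM solves

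$$\min_u\ \frac12\|u\|^2+\underbrace{\frac Am\sum_{i=1}^m(1-z_i\cdot u)_+}_{E(u)}. \tag{1}$$

Throughout, the trade-off parameter $A\ge1$ stays fixed as $m$ grows. The 1-norm SVM has $\|u\|_1$ as its regularizer instead.

Kujala, Aho, and Elomaa [6] connect the two problems with the *re-weighting algorithm* (RW), which repeatedly rescales the features and calls a 2-norm solver. They find that the first few iterates often classify best. They also count stability among the qualities that RW inherits from the solver, without making this precise.

The two ends of the walk are understood. Replacing one example moves the 2-norm solution by $O(1/m)$ [3], whereas 1-norm regularization is not uniformly stable [10]. This leaves open the iterates in between, which are the classifiers that one actually uses.

We make three contributions. First, we find the exact order of the worst-case sensitivity of every iterate to three kinds of perturbation (Table 1). The upper bounds do not depend on the dimension. The lower bounds need only $t+3$ features.

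**Table 1. Worst-case change in the classifier, with hinge loss.**

| Perturbation | 2-norm SVM | RW(2) | RW(3) | RW($t$) |
|---|---|---|---|---|
| One example replaced | $m^{-1}$ | $m^{-1/2}$ | $m^{-1/4}$ | $m^{-2^{1-t}}$ |
| Sample in place of population | $m^{-1/2}$ | $m^{-1/4}$ | $m^{-1/8}$ | $m^{-2^{-t}}$ |
| Solver tolerance $\epsilon$ | $\epsilon^{1/2}$ | $\epsilon^{1/4}$ | $\epsilon^{1/8}$ | $\epsilon^{2^{-t}}$ |

Second, we show that stability is lost entirely in $\Theta(\log\log m)$ iterations. The exponential instability of accelerated gradient descent [1] needs $\Theta(\log m)$ iterations to do the same.

Third, we locate the cause. The square roots disappear if we square the loss or slightly change the weight update. They get worse if we aim the walk at a $p$-norm SVM with $1<p<2$, although that target is itself stable.

Section 2 gives the definitions and Section 3 the main results. Section 4 treats the variants, Section 5 discusses earlier work, and Section 6 concludes. The longer proofs are in Appendix A.

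## 2 Theoretical Background

Let $\otimes$ denote the element-wise product. For a distribution $P$ on the unit ball, put $E_P(u)=A\,\mathbb E_P(1-z\cdot u)_+$. We identify a training set $S$ with its empirical distribution. Given feature weights $v$, the solver returns

$$w(v,P)=\arg\min_w\ \tfrac12\|w\|^2+E_P(v\otimes w). \tag{2}$$

RW starts with $v^{(1)}$ equal to all ones and iterates

$$w^{(t)}=w(v^{(t)},P),\qquad u^{(t)}=v^{(t)}\otimes w^{(t)},\qquad v^{(t+1)}=\sqrt{|u^{(t)}|}.$$

The classifier RW($t$) is $u^{(t)}=u^{(t)}(P)$. In particular, RW(1) solves (1).

With $u=v\otimes w$, the optimality condition of (2) is

$$w=v\otimes g,\qquad g=A\,\mathbb E_P[\alpha(z)z]. \tag{3}$$

The multiplier $\alpha(z)\in[0,1]$ equals 1 if $z\cdot u<1$ and 0 if $z\cdot u>1$. Thus $-g$ is a subgradient of $E_P$ at $u$, and $\|g\|\le A$. We call $g_j$ the *force* on coordinate $j$. Taking $u^{(0)}$ to be all ones, we have

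$$u^{(t)}_j=|u^{(t-1)}_j|\,g^{(t)}_j. \tag{4}$$

A coordinate that reaches zero therefore stays there.

We measure sensitivity in three ways. Each is a supremum over all dimensions and data.

- $\beta_t(m)=\sup\|u^{(t)}(S)-u^{(t)}(S')\|$, where $S$ and $S'$ have size $m$ and differ in one example.
- $\sigma_t(m)=\sup\mathbb E\|u^{(t)}(S)-u^{(t)}(P)\|$, where $S$ consists of $m$ independent draws from $P$.
- $\rho_t(\epsilon)=\sup\|\tilde u^{(t)}-u^{(t)}(S)\|$, where $\tilde u^{(t)}$ comes from a run on $S$ that solves each problem (2) to within $\epsilon\le1$ of its optimal value.

The letter $K$ denotes constants that depend only on $A$.

## 3 The Stability of Re-Weighting

### 3.1 Intuition

Suppose that a coordinate is zero in one run and $\delta$ in another. In the next iteration this shifts some margins by about $\delta$. With hinge loss, an example that falls just inside the margin pulls with full force. If a second feature has value $\sqrt\delta$ on that example, its coefficient can move by about $\sqrt\delta$ before the margin is restored.

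For the effect to repeat, the second coefficient must be zero in the unperturbed run. Yet it must have been large one iteration earlier, or it could not move. We arrange this in consecutive iterations with a single fixed training set. One feature serves as a clock and releases the others in turn.

### 3.2 Theory

#### 3.2.1 At Most One Square Root per Iteration

The solver itself is Lipschitz in the feature weights, even where they vanish.

**Lemma 1.** *Let $\alpha$ be the multiplier in (3) for $(v,P)$. Then*

$$\|w(v,P)-w(v',P)\|\le A\|v-v'\|_\infty,$$

$$\|w(v,P)-w(v,P')\|\le A\|v\|_\infty\,\big\|\mathbb E_P[\alpha(z)z]-\mathbb E_{P'}[\alpha(z)z]\big\|.$$

*Proof.* Mark the solution for $v'$ with primes. Monotonicity of subgradients and (3) give

$$0\ge(u-u')\cdot(g-g')=\|w-w'\|^2-\sum_j(v_j-v'_j)^2g_jg'_j.$$

The first claim follows because $\sum_j|g_jg'_j|\le A^2$.

For the second claim, $w-A\,v\otimes\mathbb E_{P'}[\alpha(z)z]$ is a subgradient at $w$ of the objective for $(v,P')$. That objective is 1-strongly convex, so the norm of this subgradient bounds the distance to its minimizer. □

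**Theorem 1.** *For all $t\ge1$,*

$$\beta_t(m)\le256A^4m^{-2^{1-t}},\qquad \sigma_t(m)\le256A^4m^{-2^{-t}},\qquad \rho_t(\epsilon)\le256A^4\epsilon^{2^{-t}}.$$

*Proof.* Let $\delta$ be $1/m$, $m^{-1/2}$, or $\sqrt\epsilon$, respectively. Mark the perturbed run with tildes. In the sampling case the unperturbed run is the one on $P$, so its weights and multipliers are not random.

Put $R=2\sqrt A$. Comparison with $w=0$ shows that every solver output has norm at most $R$. By induction, all feature weights are at most $R$.

Change first the data and then the weights. Lemma 1 gives

$$\|w^{(t)}-\tilde w^{(t)}\|\le\delta_t+A\|v^{(t)}-\tilde v^{(t)}\|_\infty,\qquad \mathbb E\,\delta_t\le2AR\delta. \tag{5}$$

Indeed, replacement gives $\delta_t\le2AR/m$. Sampling gives $\mathbb E\,\delta_t\le AR/\sqrt m$ by the variance of a mean. For the inexact solver, strong convexity gives $\delta_t\le\sqrt{2\epsilon}$.

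Let $e_t=\mathbb E\|u^{(t)}-\tilde u^{(t)}\|$, so that $e_0=0$. We have

$$u-\tilde u=\tilde v\otimes(w-\tilde w)+(v-\tilde v)\otimes w \tag{6}$$

and $\mathbb E\|v^{(t)}-\tilde v^{(t)}\|_\infty\le\sqrt{e_{t-1}}$. Hence $e_t\le8A^2(\delta+\sqrt{e_{t-1}})$. Induction yields $e_t\le256A^4\delta^{2^{1-t}}$. □

#### 3.2.2 Every Square Root Occurs

All iterations use the same data and descend the same convex objective. One might therefore expect that the loss in Theorem 1 cannot occur every time. It can.

**Theorem 2.** *Let $A\ge1000$. There is a $K$ such that for all $t\ge2$, $m\ge K^t$, and $\epsilon\le K^{-t}$,*

$$\beta_t(m)\ge K^{-t}m^{-2^{1-t}},\qquad \sigma_t(m)\ge K^{-t}m^{-2^{-t}},\qquad \rho_t(\epsilon)\ge K^{-t}\epsilon^{2^{-t}}.$$

*These bounds hold already in dimension $t+3$. Moreover, for each $t\ge2$ there are a single distribution $P$ and a constant $c_t>0$ such that, for all large $m$, with probability at least $0.4$,*

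$$\|u^{(t)}(S)-u^{(t)}(P)\|\ge c_t\,m^{-2^{-t}}(\log m)^{-6}.$$

In the proof the discrepancy appears in one coordinate, which is zero in one run and positive in the other. A test example equal to the negative of that coordinate's unit vector turns it into a difference of hinge losses. Thus uniform stability in terms of the loss also has order $m^{-2^{1-t}}$.

The instability also affects classification accuracy. Let $\gamma=10^{-4}/16$.

**Theorem 3.** *Let $A\ge1000$. For all large $m$ there are training sets $S$ and $S'$ of size $m$, differing in one example, such that for every $t\ge K\log\log m$:*

- *$\|u^{(t)}(S)-u^{(t)}(S')\|\ge\gamma$;*
- *$u^{(t)}(S')$ classifies both sets perfectly;*
- *$u^{(t)}(S)$ misclassifies at least a fraction $1/(3A)$ of each.*

The proofs of Theorems 2 and 3 are in Appendix A.1. By Theorem 1, a distance of $\gamma$ is impossible for $t\le\log_2\log m-K$. Hence the number of iterations needed to reach it is $\Theta(\log\log m)$.

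#### 3.2.3 Each Square Root Consumes a Feature

Our construction spends one feature per iteration. This is unavoidable. Let $\beta_{t,d}$ denote $\beta_t$ restricted to dimension $d$.

**Theorem 4.** *For all $t$ and $d$, we have $\beta_{t,d}(m)\le K^tm^{-2^{1-d}}$.*

The proof is in Appendix A.2. So the order $m^{-2^{1-t}}$ requires at least $t$ features, and $t+3$ suffice.

## 4 Behavior of Other Re-Weighting Schemes

In this section $\beta_t$, $\sigma_t$, and $\rho_t$ refer to the variant under discussion.

### 4.1 Squared Hinge Loss

The descent theory in [6] treats the hinge loss and its square alike. Their stability is very different.

**Theorem 5.** *With the loss $(1-z\cdot u)_+^2$,*

$$\beta_t(m)\le K^t/m,\qquad \sigma_t(m)\le K^t/\sqrt m,\qquad \rho_t(\epsilon)\le K^t\sqrt\epsilon. \tag{7}$$

*If $A\ge1000$ and $m\ge K$, then also $\max_{r\le t}\beta_r(m)\ge\min\{1,2^t/(Km)\}$.*

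The proof is in Appendix A.3. With this loss, stability lasts for $\Theta(\log m)$ iterations.

### 4.2 Arithmetic Mean

The new RW weight is the geometric mean of $v_j$ and $|w_j|$. The arithmetic mean has the same fixed points.

**Theorem 6.** *With hinge loss and the update $v^{(t+1)}=(v^{(t)}+|w^{(t)}|)/2$, the bounds (7) hold. Furthermore, the quantity*

$$\tfrac12\|v^{(t)}\|^2+\tfrac12\|w^{(t)}\|^2+E(u^{(t)}),$$

*which bounds the 1-norm objective from above, does not increase with $t$.*

*Proof.* The weights remain at most $R$, so (5) holds. Hence $f_t=\mathbb E\|v^{(t)}-\tilde v^{(t)}\|_\infty$ satisfies $f_1=0$ and $f_{t+1}\le Af_t+AR\delta$. Together with (6), this gives (7).

The weights also remain positive. In the next problem, the candidate $\hat w_j=u^{(t)}_j/v^{(t+1)}_j$ has the same error as $u^{(t)}$. Its absolute value is the harmonic mean of $v^{(t)}_j$ and $|w^{(t)}_j|$. Therefore

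$$(v_j^{(t+1)})^2+\hat w_j^2\le2(v_j^{(t+1)})^2\le(v_j^{(t)})^2+(w_j^{(t)})^2.\qquad\square$$

### 4.3 Other Regularizers

The update $v^{(t+1)}=|u^{(t)}|^\theta$ aims at the regularizer $\|u\|_p^p/p$ with $p=2-2\theta$.

**Theorem 7.** *Use this update with hinge loss and $0<\theta<1$. For $A\ge A_0(\theta)$ and each fixed $t\ge2$, we have $\beta_t(m)=\Theta(m^{-\theta^{t-1}})$.*

The proof is in Appendix A.4. For $1<p<2$ the target regularizer is strongly convex on bounded sets, so its SVM has stability $O(1/m)$. Nevertheless $\theta<1/2$, and the iterates are less stable than those of RW. The square roots thus come from re-weighting, and not from sparsity of the target.

## 5 Related Work and Discussion

### 5.1 Related Results

The upper bounds for $t=1$ are classical. See Bousquet and Elisseeff [3] for replacement. The second part of Lemma 1 is the standard argument for the dependence of an SVM on the distribution [8, Chapter 5]. Xu et al. [10] show that sparse learners are not uniformly stable. Their argument uses duplicated features and concerns the limit problem.

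The closest result on re-weighted iterates is by Cheng et al. [4]. They study smoothed matrix re-weighting with squared loss, isotropic sub-Gaussian inputs, and a linear teacher. There the whole empirical trajectory stays within $O(\sqrt{d/m})$ of the population trajectory. Our bounds need no smoothing and no distributional assumption beyond boundedness. They show that for RW the rate $m^{-1/2}$ survives at each fixed iteration with squared hinge loss, and fails from the second iteration on with hinge loss. Kaushik et al. [5] give exact asymptotics for re-weighted least squares with a fresh Gaussian batch in every iteration. Poon and Peyré [7] study how the inner problem depends on $v$ for smooth losses.

Attia and Koren [1] prove that accelerated gradient descent has stability $e^{\Theta(t)}/m$. Vansover-Hager et al. [9] show that mirror descent can amplify initial errors exponentially. From [1] we take the plan of placing gadgets along a trajectory and letting the replaced example supply the initial perturbation. Bassily et al. [2] use coordinates that activate in turn to show that subgradient steps on non-smooth losses are unstable. Such steps are discontinuous. In contrast, each RW step exactly solves a strongly convex problem.

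### 5.2 Discussion on Scope

The lower bounds are worst-case statements about constructed data, and we have not optimized the constants. They do not say that RW overfits. All iterates have norm at most $4A$, so their training and test hinge losses agree up to $O(m^{-1/2})$ by uniform convergence. What can fail is reproducibility. For instance, fixing RW($t$) to $b$ digits can require about $2^tb$ digits of accuracy in the solver's objective.

## 6 Conclusion

We determined how much stability the re-weighting algorithm inherits from its solver. With hinge loss, the exponent halves in every iteration for as long as unused features remain. Squaring the loss, or averaging the weights arithmetically, preserves the exponent of the 2-norm SVM at every fixed iteration.

## References

[1] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. In *NeurIPS*, 2021.

[2] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In *NeurIPS*, 2020.

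[3] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[4] A. Cheng, B. T. Kiani, Y. M. Lu, and A. Radhakrishnan. Exact dynamics and finite-sample trajectory recovery of linear recursive feature machines. arXiv:2610.09196, 2026.

[5] C. Kaushik, J. Romberg, and V. Muthukumar. Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. arXiv:2406.02769, 2024.

[6] J. Kujala, T. Aho, and T. Elomaa. A walk from 2-norm SVM to 1-norm SVM. In *ICDM*, 2009.

[7] C. Poon and G. Peyré. Smooth over-parameterized solvers for non-smooth structured optimization. arXiv:2205.01385, 2022.

[8] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[9] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

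[10] H. Xu, C. Caramanis, and S. Mannor. Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34(1):187–193, 2012.

## A Proofs

### A.1 Proof of Theorems 2 and 3

We first run RW on an error $\sum\omega\,(\ell(u))_+$, where each term has an affine function $\ell$ and a *mass* $\omega\ge0$. Steps 1–4 analyze this run. Step 5 turns the terms into examples, and Steps 6 and 7 derive the theorems.

Equation (4) holds with $g=-\sum\omega\alpha\nabla\ell$ and multipliers $\alpha\in[0,1]$. A term is *on* if $\ell>0$ at the new iterate, and then $\alpha=1$. It is *off* if $\ell<0$, and then $\alpha=0$.

Fix $T\ge2$. The coordinates are a starter $s$, a clock $h$, and a chain $q_1,\dots,q_T$. We write $g_k$ for the force on $q_k$. Put

$$\tau_k=10^{-4}\,4^{k-T},\qquad \mu_k=\tau_k/100,\qquad \eta=\mu_1/2,\qquad \kappa=\tau_1-\sum_{k=2}^T\mu_k.$$

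For $2\le k\le T$, let $\pi_k$ be a discrete measure on $(0,1]$ of total mass at most 1.

| Term | Nominal mass | $\ell$ |
|---|---|---|
| starter | $1/4$ | $1-s$ |
| motor | $4$ | $(1/5-s)/16-h$ |
| offset | $1$ | $1-\kappa h$ |
| two inputs | $1/4$ each | $1-q_1$ and $1+q_1$ |
| hold $k$, for $k\ge2$ | $\mu_k$ | $\tau_k/2-h-q_k$ |
| flip $k$, for $k<T$ | $3\mu_k$ | $h-2\tau_k+q_k$ |
| lever $(k,a)$, for $k\ge2$ | $\mu_{k-1}\pi_k(a)$ | $-q_{k-1}-aq_k-a^2$ |
| boost | $3$ | $(h-2\tau_T)/16-q_T$ |

The actual masses may differ from the nominal ones and may vary between iterations. We require that their total absolute deviation is always at most $\eta$. For given multipliers, this changes each force by at most $\eta$.

Let $\xi$ be the mass of the first input minus that of the second in iteration 1. We assume $\xi\ge0$.

**Step 1: Basic bounds.** We have $0\le g_s\le1/2+\eta$. Hence $0\le s<1$ in every iteration, and the starter is on.

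Similarly $|g_1|<1$, so $|q_1|<1$. Both inputs are therefore on, and their nominal forces cancel. For $k<T$ we obtain $|g_k|\le4\mu_k$, and so

$$|q_k|\le4\mu_k=0.04\,\tau_k.$$

All forces on $q_T$ are nonnegative. Hence $q_T\ge0$, and the boost is off whenever $h<2\tau_T$. As long as the boost has stayed off, the displayed bound holds for $k=T$ too.

The offset, holds, flips, and mass deviations together exert a force of absolute value below $10^{-3}$ on $h$. In iteration 1 we thus have $h>-10^{-3}$ and $s\ge1/4-\eta$, so the motor is off. This gives $s^{(1)}\le1/4+\eta$, and $s^{(r)}<0.13$ for $r\ge2$. From iteration 2 on, the motor is therefore on whenever $h\le0.004$.

**Step 2: The clock.** We show by induction on $r\le T$ that

$$|g_h^{(1)}/\tau_1-1|\le0.005,\qquad |g_h^{(r)}/4-1|\le\tau_r\quad(r\ge2).$$

Since $\sum_r\tau_r<2\cdot10^{-4}$, these bounds imply $0.99\,\tau_r\le h^{(r)}\le1.01\,\tau_r$.

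Assume the bounds before iteration $r$. Then $|h^{(r)}|\le5$, so the offset is on. By the choice of $\kappa$,

$$g_h^{(r)}\le4\cdot\mathbf 1_{r\ge2}+\tau_1+\eta.$$

This is the required upper bound, and it gives $h^{(r)}\le1.01\,\tau_r$. Consequently the boost is off, and the motor is on if $r\ge2$. The holds with $k>r$ are on, and the flips with $k\ge r$ are off. Therefore

$$g_h^{(r)}\ge4\cdot\mathbf 1_{r\ge2}+\tau_1-\sum_{2\le k\le r}\mu_k-3\sum_{k<r}\mu_k-\eta.$$

The right side is $0.995\,\tau_1$ for $r=1$ and at least $4-3\mu_r$ otherwise. This completes the induction.

The bounds on $h$ and $q_k$ now give the following *schedule* for $r\le T$. Hold $k$ is on if $r<k$ and off otherwise. Flip $k$ is on if $r>k$ and off otherwise. The boost is off.

**Step 3: The chain.** Let $\lambda_k=q_k^{(k)}$. Up to iteration $k$ the force on $q_k$ is nonnegative. So in iteration $k<T$ both $q_k$ and $q_{k+1}$ are nonnegative, and the levers $(k+1,a)$ are off. The schedule gives $\lambda_1=\xi$ and, for $k\ge2$,

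$$\lambda_k=q_k^{(k-1)}\sum_a\omega_{k,a}\,\alpha_{k,a}\,a,\qquad q_k^{(k-1)}\ge(\mu_k/2)^{k-1}.$$

Here $\omega_{k,a}$ and $\alpha_{k,a}$ are the mass and multiplier of lever $(k,a)$ in iteration $k$. In that iteration flip $k-1$ is on, so

$$g_{k-1}\le-3\mu_{k-1}+\mu_{k-1}+\mu_{k-1}/4+\eta\le-\mu_{k-1}.$$

Thus $q_{k-1}^{(k)}\le-\mu_{k-1}\lambda_{k-1}$.

If $\lambda_{k-1}=0$, then $q_{k-1}^{(k)}=0$. All levers $(k,a)$ are then off, and $\lambda_k=0$. Hence

$$\xi=0\quad\Longrightarrow\quad q_T^{(r)}=0\ \text{ for all }r\ge T. \tag{8}$$

On the other hand,

$$2a^2\le\mu_{k-1}\lambda_{k-1}\quad\Longrightarrow\quad\lambda_k\ge(\mu_k/2)^{k-1}\omega_{k,a}\,a. \tag{9}$$

This is immediate if $\lambda_k\ge a$. Otherwise lever $(k,a)$ has $\ell>2a^2-a^2-a^2=0$, so its multiplier is 1.

Given $0<\delta\le1$, define

$$b_1=\delta,\qquad a_k=\sqrt{\mu_{k-1}b_{k-1}/2},\qquad b_k=(\mu_{k-1}/2)^ka_k.$$

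We say that the levers are *tuned to* $\delta$ if each $\pi_k$ is the unit mass at $a_k$. Then $\omega_{k,a_k}\ge\mu_{k-1}/2$, and (9) shows that $\xi\ge\delta$ implies $\lambda_k\ge b_k$ for all $k$. Unrolling the recursion gives

$$\log b_T=2^{1-T}\log\delta-\sum_{k=2}^T2^{k-T}\left(k+\tfrac12\right)\log(2/\mu_{k-1}).$$

The sum is $O(T)$, because $\log(2/\mu_{k-1})=O(T-k+1)$. So for tuned levers and an absolute constant $c>0$,

$$\xi\ge\delta\quad\Longrightarrow\quad\lambda_T\ge c^T\delta^{2^{1-T}}. \tag{10}$$

**Step 4: After iteration $T$.** Let $r>T$. If $h^{(r)}\le0.004$, the motor is on and $g_h\ge4-3/16-10^{-3}>3.8$. By induction, $h^{(r)}\ge3\tau_T$.

If $q_T^{(r)}<\tau_T/16=\gamma$, the boost is then on and $g_T\ge2$. Thus

$$q_T^{(r)}\ge\min\{\gamma,\,2^{r-T}\lambda_T\}. \tag{11}$$

Also, $h$ never exceeds $1/80$. In the first iteration where it did, the motor would be off and $g_h<1$, a contradiction. The same argument with the boost gives $q_T\le1/80$.

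**Step 5: From terms to examples.** Add one coordinate and put $B=30$. Represent a term with $\ell(u)=\ell(0)-\zeta\cdot u$ by the example

$$z=\left(\frac{2-\ell(0)}{2B},\ \frac\zeta2\right)\quad\text{with probability }\frac{2\omega}A.$$

Since $|2-\ell(0)|\le3$ and $\|\zeta\|^2\le2$, we have $\|z\|\le1$. The total mass is below 10. Give the remaining probability, at least $1-20/A$, to the *anchor* $(1/B,0)$.

We claim that RW on this distribution produces $(B,u^{(r)})$, where $u^{(r)}$ is the run above. At such a point $1-z\cdot(B,u)=\ell(u)/2$. So the old multipliers remain valid and give the same forces on the old coordinates.

By (4), the new coordinate needs force $B$ in iteration 1 and force 1 afterwards. The examples other than the anchor contribute less than $30/B=1$ in absolute value. The anchor has margin exactly 1, so it can supply any force in $[0,(A-20)/B]\supseteq[0,32]$. Hence (3) can be satisfied, and uniqueness of the minimizer proves the claim.

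**Step 6: Theorem 2.** Take $T=t$. With tuned levers there are $3T+3$ terms.

*Replacement.* Tune to $\delta=1/m$. Let $S$ contain $\lfloor2\omega m/A\rfloor$ copies of the example for each term of nominal mass $\omega$, and fill the rest with anchors. Then $\xi=0$. Form $S'$ by replacing one anchor with the first input, so that $\xi=A/(2m)\ge\delta$. The total deviation is at most $(3T+4)A/(2m)$, which is at most $\eta$ for $m\ge K^T$. Now compare (8) and (10).

*Sampling.* Tune to $\delta=m^{-1/2}$, and let $P$ have the nominal masses. Then (8) applies to $P$. If $p_i$ are the probabilities of the non-anchor examples, the expected total deviation in a sample is at most

$$\frac A{2\sqrt m}\sum_i\sqrt{p_i}. \tag{12}$$

For $m\ge K^T$, Markov's inequality makes the deviation at most $\eta$ with probability at least $0.95$.

The sample's $\xi$ is an average of $m$ independent symmetric variables of variance $A/4$, whose law depends only on $A$. By the central limit theorem, $\Pr(\xi\ge m^{-1/2})\ge0.45$ for $m\ge K$. So (10) applies with probability at least $0.4$.

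*Solver error.* Tune to $\delta=\sqrt\epsilon$, which is at most $\eta/2$ for $\epsilon\le K^{-T}$. Build $S$ as in the replacement case, large enough that the deviation is at most $\eta/2$. Let the solver change $q_1$ from 0 to $\delta$ in its first answer and be exact afterwards.

The inputs cancel, and flip 1 and lever $(2,a_2)$ stay off. So this change costs only $\delta^2/2\le\epsilon$. The changed answer is the exact solution when the first input has extra mass $\delta$ in iteration 1. Hence (10) applies to this run, while (8) applies to the exact run.

*A single distribution.* Take $\pi_k(2^{-j})=j^{-3}/2$ for $j\ge1$, and let $P$ have the nominal masses. The sum in (12) is finite. So for large $m$, with probability at least $0.4$, the deviation is $O(m^{-1/2})$ and $\xi\ge m^{-1/2}$. Constants may now depend on $T$ and $A$.

On this event every lever with $a=2^{-j}\ge1/m$ has mass $\Omega((\log m)^{-3})$. Apply (9) successively with the largest admissible $a=2^{-j}$. This $a$ has order $\sqrt{\lambda_{k-1}}$ and, inductively, exceeds $1/m$. We get $\lambda_k=\Omega(\sqrt{\lambda_{k-1}}\,(\log m)^{-3})$. Hence $\lambda_T=\Omega(m^{-2^{-T}}(\log m)^{-6})$.

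**Step 7: Theorem 3.** Use the replacement construction with $T=\lceil\log_2\log_2m\rceil+1$. For large $m$ we have $m\ge K^T$, and (10) gives $\lambda_T\ge c^T/2$ on $S'$. By (11), after $O(T)$ further iterations $q_T\ge\gamma$ holds forever on $S'$. On $S$ we have $q_T=0$.

Now add the two terms $\ell=2+\gamma/2-q_T$ and $\ell=1+q_T$, each in place of $\lfloor m/(2A)\rfloor$ anchors. Their sum is constant for $|q_T|<1$, so by Step 4 neither run changes. The conditions of Step 5 still hold.

An example has margin $1-\ell/2$, and the anchor has margin 1. Steps 1, 2, and 4 show that $\ell<2$ for every term except the first new one. That term has positive margin when $q_T\ge\gamma$ and negative margin when $q_T=0$. The claim follows. □

### A.2 Proof of Theorem 4

We use the notation of Theorem 1 with $\delta=1/m$. Let $f$ be the maximum of $\delta$ and of $\|v-\tilde v\|_\infty$ over the iterations so far. Put $M_j=\max\{v_j,f\}$ and $L=7AR$. From (3), (5), (6), and $\tilde v_j\le2M_j$ we get

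$$|u_j-\tilde u_j|\le LfM_j,\qquad \|u-\tilde u\|\le Lf\max_jM_j. \tag{13}$$

Order the weights as $v_{[1]}\ge\dots\ge v_{[d]}$ and define

$$\Psi(f,v)=f^{2^{-d}}\prod_{i=1}^d\max\{f,v_{[i]}\}^{2^{-i}}.$$

This function is nondecreasing in each argument and homogeneous of degree one. It starts at $\delta^{2^{-d}}$ and satisfies $\Psi^2\ge f\max_jM_j$. By (13), it suffices to show that one iteration multiplies $\Psi$ by at most $L$.

Let $(f^+,v^+)$ be the next state, and put $(f',v')=(f^+,v^+)/L$. We must show $\Psi(f',v')\le\Psi(f,v)$. Since $v_j^+=v_j\sqrt{|g_j|}$, we have $v'\le v$. This settles the case $f'\le f$.

Otherwise $f^+=|v_j^+-\tilde v_j^+|$ for some $j$. Then

$$f^+\max\{v_j^+,f^+\}\le|v_j^+-\tilde v_j^+|\,(v_j^++\tilde v_j^+)\le|u_j-\tilde u_j|\le LfM_j.$$

Hence $fM_j/f'\ge\max\{v'_j,f'\}$.

For $x\in[f,f']$, let $v(x)$ be $v$ with its $j$-th entry replaced by $fM_j/x$. Then $\Psi(x,v(x))$ equals $\Psi(f,v)$ at $x=f$ and is at least $\Psi(f',v')$ at $x=f'$. Its logarithm is continuous and piecewise linear in $\log x$.

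Consider a piece on which exactly $k$ entries exceed $x$. The $j$-th entry is among them, say with rank $i\le k$. The slope is then $2^{-k}-2^{-i}\le0$. The claim follows. □

### A.3 Proof of Theorem 5

**Step 1: Upper bounds.** Solver outputs and weights are again bounded by $R$. Condition (3) holds with $\alpha(z)=2(1-z\cdot u)_+\le2(1+R^2)$. So, as in Theorem 1, changing the data or solving inexactly at fixed weights moves $u$ by at most $K\delta$ in expectation.

Next fix the data, and compare exact solutions for the squared weights $D=v\otimes v$ and $D'=v'\otimes v'$. Since $E(u)\le A$, we have $\|g\|\le2A$. Also

$$u-u'=D'\otimes(g-g')+(D-D')\otimes g.$$

The error is convex with a $2A$-Lipschitz gradient, so

$$\frac{\|g-g'\|^2}{2A}\le-(u-u')\cdot(g-g')\le2A\|D-D'\|_\infty\|g-g'\|.$$

Hence $\|u-u'\|\le K\|D-D'\|_\infty$. As $D=|u^{(t-1)}|$, we obtain $e_t\le K(\delta+e_{t-1})$, which gives (7).

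**Step 2: Lower bound.** In two dimensions put

$$b=\frac1{2A}\begin{pmatrix}20\\10\end{pmatrix},\qquad \Sigma=\frac1{2A}\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

Since $b^\top\Sigma^{-1}b=250/A<1$, we can define

$$z_i=b+\sqrt2\,(\Sigma-bb^\top)^{1/2}\big(\cos(2\pi i/m),\ \sin(2\pi i/m)\big)^\top.$$

These examples have mean $b$ and second moment $\Sigma$. They satisfy $(z_i\cdot u)^2\le3u^\top\Sigma u$ for all $u$. Thus $\|z_i\|\le0.07$, and all margins are at most $0.78$ on the segment $[0,20]\times\{0\}$. Within distance 1 of this segment the error is quadratic, with force

$$g=(20-u_1-u_2,\ 10-u_1-2u_2).$$

The run has $u^{(1)}=(10,0)$. Afterwards $u_2=0$, and $u_1\mapsto20u_1/(1+u_1)$ stays in $[18,20]$.

Replace $z_1$ by $z_1+(0,1/2)$. The first objective now has gradient $(0,-\phi)$ at $(10,0)$, where $\phi\ge1/m$. It is 1-strongly convex with a $(1+2A)$-Lipschitz gradient. Therefore

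$$\phi\,\tilde u_2^{(1)}\ge\|\tilde u^{(1)}-u^{(1)}\|^2\ge\phi^2/(1+2A)^2,$$

and $\tilde u^{(1)}_2\ge1/(Km)$.

In every later iteration where the runs are within distance 1, we have $|\tilde g_2|\ge8-\sqrt5-K/m\ge2$. By (4), $|\tilde u_2|$ at least doubles in each iteration until the distance exceeds 1. □

### A.4 Proof of Theorem 7

The weights are at most $R^{\theta/(1-\theta)}$, and $\|v^{(t)}-\tilde v^{(t)}\|_\infty\le e_{t-1}^\theta$. The proof of Theorem 1 gives $e_t=O(1/m+e_{t-1}^\theta)$, and hence the upper bound.

For the lower bound we adapt Appendix A.1 with $T=t$. Constants may depend on $T$, $\theta$, and $A$. Equation (4) becomes $u_j^{(r)}=|u_j^{(r-1)}|^{2\theta}g_j^{(r)}$.

Remove the coordinate $s$ and the starter, motor, offset, and boost. Add the term $\ell=1-h$ with mass $1/2$. On its own it produces the strictly decreasing clock values $\tau_0=1$ and $\tau_r=\tau_{r-1}^{2\theta}/2$. Put $\mu_k=4^{k-T}\mu$ and $\eta=\mu_1/2$ for a small $\mu>0$, and use

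$$\text{hold }k:\ \ h-\frac{\tau_{k-1}+\tau_k}2-q_k,\qquad \text{flip }k:\ \ \frac{\tau_k+\tau_{k+1}}2-h+q_k.$$

As in Step 1, $|q_k|\le4\mu$ and $|h|<1$. So the new term is on, and $g_h=1/2+O(\mu)$. Thus $h^{(r)}\to\tau_r$ for $r\le T$ as $\mu\to0$, uniformly in the choice of levers. Fix $\mu$ so small that the schedule of Step 2 holds.

In Step 3, $q_k^{(k-1)}$ is still bounded below by a positive constant. Now $q_{k-1}^{(k)}\le-\mu_{k-1}\lambda_{k-1}^{2\theta}$. Take $a_k=\sqrt{\mu_{k-1}/2}\;b_{k-1}^\theta$, and let $b_k$ be a sufficiently small constant times $a_k$. Then (8) still holds, and $\xi\ge\delta$ implies $\lambda_T=\Omega(\delta^{\theta^{T-1}})$.

In Step 5, the new coordinate needs force $B$ in iteration 1 and force $B^{1-2\theta}$ afterwards. Choose $B\ge30$ with $B^{2-2\theta}\ge30$. Both forces then lie in $[30/B,\,B]$, so the anchor can supply the remainder when $A\ge2B^2$. The replacement argument of Step 6 completes the proof. □
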